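# Near-optimal speedup for stochastic nonconvex nonsmooth partial consensus on homogeneous networks

Claude

*Autonomous unpublished manuscript*

**Abstract** When $N$ agents must agree exactly, they can divide the statistical cost of stochastic nonconvex optimization by $N$. We determine how much of this linear speedup survives under partial consensus, where neighbors may differ by a distance $\xi$. Each agent has an $L$-smooth nonconvex loss and a convex nonsmooth term. Let $\epsilon\ge L\xi$ be the target accuracy, let $r=\epsilon/(L\xi)$, and let $V(\ell)$ count the agents fewer than $\ell$ hops from a given one. If $V(\ell)$ is the same for all agents up to a constant factor, the optimal speedup is
$$\min_{\ell\ge1}\ V(\ell)\max\{1,r/\ell\}^{\kappa}$$
up to logarithmic factors. Here $\kappa=3$ for stochastic gradients of bounded variance, and $\kappa=2$ if they are also mean-squared smooth. In particular, even a complete network has a speedup of at most about $r^\kappa$, however many agents it contains. The cubic rate is attained by a new multiscale proximal gradient method. The lower bounds cover all randomized algorithms, provided that the dimension and the initial optimality gap are large enough. They hold for coordinatewise tolerances, and for Euclidean tolerances when the diameter is at most $r$. We count parallel sampling rounds, and treat communication and convex subproblems as free.

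**Keywords** Nonconvex optimization · Nonsmooth optimization · Partial consensus · Stochastic oracle complexity

**Mathematics Subject Classification** 90C26 · 90C15 · 90C60

## 1 Introduction

### 1.1 The problem and the proposed algorithm

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N\ge2$ agents. We study the partial consensus problem
$$\min_{x_1,\dots,x_N\in\mathbb R^d}\ \frac1N\sum_{i=1}^N\big(f_i(x_i)+h_i(x_i)\big),\quad\text{s.t.}\quad x_i-x_j\in Z,\ \ \forall\,\{i,j\}\in\mathcal E. \tag{1}$$
Each $f_i$ has an $L$-Lipschitz gradient and may be nonconvex. Each $h_i$ is convex and may be nonsmooth, for example the indicator of a local constraint. The tolerance set $Z=-Z$ is closed, convex, and contained in the Euclidean ball of radius $\xi>0$. The two main examples are this *ball* and the *cube* $[-\xi/\sqrt d,\xi/\sqrt d]^d$.

With the cube, (1) is the model of Hajinezhad and Hong [12, Eq. (10)]. They treated it with exact gradients and listed stochastic objectives as future work. Here every agent draws one stochastic gradient, of variance at most $\sigma^2$, in each *round*. We ask how many rounds are needed to reach an $\epsilon$-stationary solution.

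Let $\Delta$ bound the initial optimality gap, and set
$$T=\frac{L\Delta}{\epsilon^2},\qquad r=\frac{\epsilon}{L\xi}.$$
We assume $T\ge1$ and $r\ge1$ throughout. A single agent needs order $T+T\sigma^2/\epsilon^2$ rounds [1, 11]. Under exact consensus the second term is divided by $N$. We call the corresponding divisor for (1) the *speedup*.

Let $V_-(\ell)$ and $V_+(\ell)$ be the minimum and the maximum, over $i\in\mathcal V$, of the number of nodes at distance less than $\ell$ from $i$. Our results are expressed through
$$S_\kappa^\pm=\min_{\ell=1,2,\dots}\ V_\pm(\ell)\max\{1,r/\ell\}^\kappa,\qquad\kappa\in\{2,3\}. \tag{2}$$
Note that $1\le S_\kappa^-\le S_\kappa^+\le\min\{N,r^\kappa\}$.

To state the algorithm, write $f(x)=\frac1N\sum_if_i(x_i)$. Let $H(x)$ equal $\frac1N\sum_ih_i(x_i)$ when the constraints of (1) hold, and $+\infty$ otherwise. Put $\Phi=f+H$. Lemma 1 constructs orthogonal projections $P_0,\dots,P_K$ that sum to the identity. For $k<K$, the projection $P_k$ extracts the variation of a vector over about $8^k$ hops, while $P_K$ averages over cells of radius about $r$. Periods $n_k$, with $n_K=1$, and batch sizes $B_k$ are given in (6).

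> **Algorithm 1: The multiscale proximal gradient algorithm (MS-Prox)**
>
> **Initialize:** a feasible $x^0$.
>
> **For** $t=0,\dots,I-1$: call level $k$ *due* if $n_k$ divides $t$.
>
> 1. Average $\max\{B_k: k\text{ due}\}$ rounds of stochastic gradients at $x^t$ to obtain $\hat g$.
> 2. Set $g_k=P_k\hat g$ for every due level, keep the other $g_k$, and let $g^t=\sum_kg_k$.
> 3. Update
> $$x^{t+1}=\arg\min_x\Big\{\langle g^t,x-x^t\rangle+H(x)+\frac L2\|x-x^t\|^2\Big\}. \tag{3}$$
>
> **Output:** a uniformly random point among $x^0,\dots,x^{I-1}$.

Three remarks explain the design.

First, the feasible set is thin at fine scales. Variations over $\ell$ hops have size $\ell\xi$, whereas a useful step has length $\epsilon/L=r\xi$. The gradient at scale $\ell$ is therefore needed only to accuracy $(r/\ell)\epsilon$. This saves a factor $(r/\ell)^2$ in samples, in addition to the factor $V(\ell)$ gained by averaging.

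Second, an estimate that crude stays valid for $r/\ell$ iterations. Reusing it gives the third power of $r/\ell$.

Third, (3) is a strongly convex partial consensus problem that requires no samples. We assume that it is solved exactly, and we do not count the communication this takes.

### 1.2 Motivating applications

**Estimation of spatial fields.** Proximity constraints were proposed for sensor networks whose local parameters vary slowly in space [12, 13]. The tolerance protects local structure, and (2) gives its worst-case statistical price.

**Personalized learning.** On a complete graph, (1) lets each client keep its own regularized model within distance $\xi$ of the others. It is natural to expect that a tolerance much smaller than the step length $\epsilon/L$ is harmless. Our lower bound shows that this fails once a convex constraint is present.

Table 1 evaluates (2). On a $D$-dimensional torus with equal sides, $V_\pm(\ell)$ is of order $\min\{N,\ell^D\}$.

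**Table 1** Values of (2), up to constants depending on $D$

| Network | $S_3^\pm$ | $S_2^\pm$ | Largest $\xi$ with $S_3^\pm$ of order $N$ |
|---|---|---|---|
| Ring | $\min\{N,r\}$ | $\min\{N,r\}$ | $\epsilon/(LN)$ |
| Torus, $D=2$ | $\min\{N,r^2\}$ | $\min\{N,r^2\}$ | $\epsilon/(LN^{1/2})$ |
| Torus, $D\ge3$ | $\min\{N,r^3\}$ | $\min\{N,r^2\}$ | $\epsilon/(LN^{1/3})$ |
| Complete graph | $\min\{N,r^3\}$ | $\min\{N,r^2\}$ | $\epsilon/(LN^{1/3})$ |

### 1.3 Literature review and contribution

#### 1.3.1 Literature on related algorithms

Deterministic guarantees for linearly constrained nonconvex problems have been sharpened since [12]. See [15, 22] for algorithms and [16] for lower bounds.

General stochastic methods apply to (1) as a single composite problem. Proximal stochastic gradient methods have $\epsilon^{-4}$ complexity [7, 11], and the minibatch version takes $O(T+T\sigma^2/\epsilon^2)$ rounds. Under mean-squared smoothness, recursive variance reduction takes $O(T+T\sigma/\epsilon+\sigma^2/\epsilon^2)$ rounds [9, 18, 19]. These rates are optimal for one agent [1, 3], but they show no gain from collaboration.

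#### 1.3.2 Literature on applications

For exact consensus, linear speedup was proved for smooth problems in [14], with a matching lower bound in [17]. It was extended to a common nonsmooth term, in both noise models, in [21].

Koppel et al. [13] analyze convex stochastic problems with proximity constraints. The work closest in aim to ours is that of Wang et al. [20]. They bound the statistical gain in convex multitask learning with a graph regularizer. We know of no earlier bound on the speedup for the nonconvex problem (1) with $\xi>0$.

#### 1.3.3 Contributions of this work

We prove the following, with logarithmic factors suppressed.

- On every graph, MS-Prox needs $T+T\sigma^2/(\epsilon^2S_3^-)$ rounds when $T\ge(S_3^-)^{1/3}$ (Theorem 1). No similarity among the $f_i$ and no constraint qualification is assumed.
- Under mean-squared smoothness, $T+T\sigma/(\epsilon S_2^-)$ rounds suffice when $T\ge\sigma/\epsilon$ (Theorem 2).
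- With $S_\kappa^+$ in place of $S_\kappa^-$, both bounds are necessary for all randomized algorithms (Theorem 3). This requires large $d$ and $T$, and either the cube, or the ball with $\operatorname{diam}\mathcal G\le r$.

The bounds match whenever $V_+$ and $V_-$ are comparable, and hence on every vertex-transitive graph.

The main difficulty is the lower bound. It must hide information that all agents need from an algorithm that can average over arbitrarily many of them. We split this information into random shares, independently in different parts of the network. A convex constraint recombines the shares, but averaging cannot.

Several ingredients are borrowed. The error decomposition is a form of chaining [8] over dyadic cells [6], and stale gradients are reused for another purpose in [5]. Hidden chains and randomly erased gradients come from [1, 3]. The parity polytope is familiar from linear programming decoding [10]. Protecting a bit against noisy observation by parity shares is the masking technique of cryptography [4].

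**Notation.** We write $|\cdot|$ for the Euclidean norm. For stacked vectors $x=(x_1,\dots,x_N)$ we use $\langle x,x'\rangle=\frac1N\sum_ix_i^\top x_i'$ and $\|x\|^2=\langle x,x\rangle$. In this inner product, $\nabla f(x)=(\nabla f_i(x_i))_i$. Constants in $O(\cdot)$ are universal.

## 2 Convergence analysis of MS-Prox

We work under the following conditions.

**Assumption A**

- A1. Each $h_i$ is proper, closed and convex, with domain $X_i$. Each $f_i$ is differentiable near $X_i$, and $\nabla f_i$ is $L$-Lipschitz on $X_i$.
- A2. A point $x^0\in\operatorname{dom}H$ with $\Phi(x^0)-\inf\Phi\le\Delta$ is given.
- A3. In each round agent $i$ draws a seed $\zeta$, independently across agents and rounds, and may evaluate $G_i(\cdot\,;\zeta)$ at up to two points of $X_i$. For all $x\in X_i$,
$$\mathbb E\,G_i(x;\zeta)=\nabla f_i(x),\qquad\mathbb E|G_i(x;\zeta)-\nabla f_i(x)|^2\le\sigma^2.$$

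Stationarity is measured by the usual proximal gradient.

**Definition 1** For $x\in\prod_iX_i$, let $\hat x$ minimize $\langle\nabla f(x),\cdot-x\rangle+H(\cdot)+\frac L2\|\cdot-x\|^2$, and put $\tilde\nabla\Phi(x)=L(x-\hat x)$. A random point $x$ is an *$\epsilon$-stationary solution* if $\mathbb E\|\tilde\nabla\Phi(x)\|^2\le\epsilon^2$.

Set
$$K=\lceil\log_8\min\{r,N\}\rceil,\qquad V_k=V_-(8^k),\qquad\omega_k=8^k/r.$$
For $k<K$ we have $\omega_k<1$. At the top level, either $8^K\ge r$ or $V_K=N$. Hence (2) gives
$$\omega_k^\kappa/V_k\le1/S_\kappa^-\quad(k<K),\qquad V_K\ge S_\kappa^-. \tag{4}$$

The first lemma shows that the feasible set is thin at fine levels, while the noise is small at coarse levels.

**Lemma 1** *There are mutually orthogonal projections $P_0,\dots,P_K$ that sum to the identity and have the following properties.*

*(a) If $x,x'\in\operatorname{dom}H$ and $k<K$, then $\|P_k(x-x')\|\le80\,\omega_k\epsilon/L$.*

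*(b) If $\eta$ has independent centered blocks $\eta_i$, then $\mathbb E\|P_k\eta\|^2\le\mathbb E\|\eta\|^2/V_k$ for all $k\le K$.*

*Proof* Let $Y_0=\mathcal V$. For $k\ge1$, let $Y_k$ be a maximal subset of $Y_{k-1}$ with pairwise distances at least $4\cdot8^k$. Attach each node of $Y_{k-1}$ to a nearest node of $Y_k$. Following the attachments, every node has an ancestor in $Y_k$ at distance at most $\sum_{l=1}^k4\cdot8^l<5\cdot8^k$. The nodes with a common ancestor in $Y_k$ form a *cell* of level $k$. These partitions are nested.

Suppose that $k\ge1$, $y\in Y_k$ and $\operatorname{dist}(i,y)<8^k$. The ancestor of $i$ in $Y_{k-1}$ is at distance less than $8^k+5\cdot8^{k-1}<2\cdot8^k$ from $y$, so it is attached to $y$. Thus every cell of level $k$ has at least $V_k$ nodes. This also holds for $k=0$.

Let $Q_k$ be the orthogonal projection that averages over the cells of level $k$. Define $P_k=Q_k-Q_{k+1}$ for $k<K$, and $P_K=Q_K$.

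For feasible $x$, each $x_i$ is within $5\cdot8^{k+1}\xi$ of the value at its ancestor in $Y_{k+1}$. Therefore
$$\|P_kx\|\le\|x-Q_{k+1}x\|\le40\cdot8^k\xi=40\,\omega_k\epsilon/L,$$
which gives (a). For (b), sum over the cells $C$ of level $k$:
$$\mathbb E\|P_k\eta\|^2\le\mathbb E\|Q_k\eta\|^2=\frac1N\sum_C\frac1{|C|}\sum_{i\in C}\mathbb E|\eta_i|^2\le\frac{\mathbb E\|\eta\|^2}{V_k}.\qquad\square$$

Next we estimate the descent of one step. Write
$$e^t=g^t-\nabla f(x^t),\qquad\alpha_t=\|\hat x^t-x^t\|,\qquad\beta_t=\|x^{t+1}-\hat x^t\|.$$
Then $\|\tilde\nabla\Phi(x^t)\|=L\alpha_t$ and $\|x^{t+1}-x^t\|\le\alpha_t+\beta_t$. Since the proximal map is nonexpansive, these quantities have finite second moments by induction.

**Lemma 2** *Under Assumption A, for any $g^t$ the update (3) satisfies*
$$\Phi(x^{t+1})\le\Phi(x^t)-\frac L2\alpha_t^2-\frac L4\beta_t^2+\frac1L\|P_Ke^t\|^2+\frac{80\epsilon}L\sum_{k<K}\omega_k\|P_ke^t\|. \tag{5}$$

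*Proof* Let $M(x)=f(x^t)+\langle\nabla f(x^t),x-x^t\rangle+H(x)+\frac L2\|x-x^t\|^2$. Then $M\ge\Phi$ and $M(x^t)=\Phi(x^t)$. The points $\hat x^t$ and $x^{t+1}$ minimize the $L$-strongly convex functions $M$ and $M+\langle e^t,\cdot\rangle$, respectively. Hence
$$M(\hat x^t)\le\Phi(x^t)-\frac L2\alpha_t^2,\qquad M(x^{t+1})\le M(\hat x^t)-\frac L2\beta_t^2+\langle e^t,\hat x^t-x^{t+1}\rangle.$$
Split the inner product over the levels. Level $K$ contributes at most $\|P_Ke^t\|\beta_t\le\frac L4\beta_t^2+\frac1L\|P_Ke^t\|^2$. Lemma 1(a) bounds the other levels. $\square$

We now choose the parameters. Let $I=\lceil16T\rceil$ and, for $k<K$,
$$n_k=1+\Big\lfloor\frac1{480K\omega_k}\Big\rfloor,\qquad B_k=1+\Big\lfloor\frac{(1280K\omega_k\sigma)^2}{V_k\epsilon^2}\Big\rfloor,\qquad B_K=1+\Big\lfloor\frac{16\sigma^2}{V_K\epsilon^2}\Big\rfloor. \tag{6}$$

**Theorem 1** *Suppose Assumption A holds, and write $S=S_3^-$. With the parameters (6), MS-Prox returns a feasible $\epsilon$-stationary solution in*
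$$O\Big(T+(1+K)^4\,\frac{\sigma^2}{\epsilon^2}\cdot\frac{T+S^{1/3}}S\Big)$$
*rounds.*

*Proof* Let $t_k\le t$ be the last iteration at which level $k$ was due, and let $\eta^{t_k}$ be the sampling error of that batch. Then
$$P_ke^t=P_k\eta^{t_k}+P_k\big(\nabla f(x^{t_k})-\nabla f(x^t)\big),$$
and $t_K=t$. Apply Lemma 1(b) conditionally on the past. By (6),
$$\frac1L\mathbb E\|P_Ke^t\|^2\le\frac{\epsilon^2}{16L},\qquad\frac{80\epsilon}L\sum_{k<K}\omega_k\mathbb E\|P_k\eta^{t_k}\|\le\frac{80\epsilon}L\sum_{k<K}\frac{\omega_k\sigma}{\sqrt{V_kB_k}}\le\frac{\epsilon^2}{16L}.$$

It remains to bound the error caused by stale gradients. Each step $x^{s+1}-x^s$ occurs in at most $n_k-1$ of the differences $x^t-x^{t_k}$. Consequently
$$\frac{80\epsilon}L\sum_t\sum_{k<K}\omega_k\|\nabla f(x^{t_k})-\nabla f(x^t)\|\le80\epsilon\sum_{k<K}\omega_k(n_k-1)\sum_t(\alpha_t+\beta_t)\le\frac\epsilon6\sum_t(\alpha_t+\beta_t).$$
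By Young's inequality, this is at most $\frac L4\sum_t(\alpha_t^2+\beta_t^2)+\frac{I\epsilon^2}{18L}$. Summing (5) now gives
$$\frac L4\sum_{t<I}\mathbb E\alpha_t^2\le\Delta+\frac{I\epsilon^2}L\Big(\frac18+\frac1{18}\Big).$$
After multiplication by $4L/I$, the expected squared proximal gradient at the output is at most $(\frac14+\frac12+\frac29)\epsilon^2<\epsilon^2$.

Level $k<K$ is due at most $1+I/n_k\le1+480K\omega_kI$ times. So the number of rounds is at most
$$I+\frac{16I\sigma^2}{V_K\epsilon^2}+\frac{(1280K\sigma)^2}{\epsilon^2}\sum_{k<K}\frac{\omega_k^2}{V_k}\,(1+480K\omega_kI).$$
The claim follows from (4) and $\omega_k^2/V_k\le(\omega_k^3/V_k)^{2/3}\le S^{-2/3}$. $\square$

## 3 An algorithm with variance reduction

We next consider oracles that satisfy the standard condition for variance reduction.

**Assumption B** For all $i$ and all $x,x'\in X_i$, $\ \mathbb E|G_i(x;\zeta)-G_i(x';\zeta)|^2\le L^2|x-x'|^2$.

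Here the known recursive estimator [9, 18, 19] suffices. The new point is that Lemmas 1 and 2 allow much smaller batches.

> **Algorithm 2: Proximal gradient with recursive variance reduction**
>
> **Initialize:** a feasible $x^0$.
>
> **For** $t=0,\dots,I-1$:
>
> 1. If $n$ divides $t$, let $g^t$ be the average of $B$ rounds of $G(x^t;\zeta)$.
> 2. Otherwise, obtain $g^t$ by adding to $g^{t-1}$ the average of $B'$ rounds of $G(x^t;\zeta)-G(x^{t-1};\zeta)$.
> 3. Compute $x^{t+1}$ by (3).
>
> **Output:** a uniformly random point among $x^0,\dots,x^{I-1}$.

With $S'=S_2^-/(1+25600K^2)$, choose
$$I=\lceil16T\rceil,\quad n=1+\Big\lfloor\frac\sigma\epsilon\Big\rfloor,\quad B=1+\Big\lfloor\frac{8\sigma^2}{\epsilon^2S'}\Big\rfloor,\quad B'=1+\Big\lfloor\frac{8(n-1)}{S'}\Big\rfloor. \tag{7}$$

**Theorem 2** *Suppose Assumptions A and B hold. With the parameters (7), Algorithm 2 returns a feasible $\epsilon$-stationary solution in*
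$$O\Big(T+(1+K)^2\,\frac\sigma\epsilon\cdot\frac{T+\sigma/\epsilon}{S_2^-}\Big)$$
*rounds.*

*Proof* Let $m_t=\mathbb E\|e^t\|^2$. Between restarts, $e^t$ is a sum of martingale differences with conditionally independent blocks. Applying Lemma 1(b) to each difference gives $\mathbb E\|P_ke^t\|^2\le m_t/V_k$. By (4) and Young's inequality, the last two terms of (5) have expectation at most
$$\frac1L\Big(\frac{m_t}{S_2^-}+80K\epsilon\sqrt{\frac{m_t}{S_2^-}}\Big)\le\frac1L\Big(\frac{\epsilon^2}{16}+\frac{m_t}{S'}\Big).$$
Each step enters at most $n-1$ of the errors $e^t$. Assumption B and (7) therefore yield
$$\sum_tm_t\le\frac{I\sigma^2}B+\frac{(n-1)L^2}{B'}\sum_t\mathbb E\|x^{t+1}-x^t\|^2\le S'\Big(\frac{I\epsilon^2}8+\frac{L^2}4\sum_t\mathbb E(\alpha_t^2+\beta_t^2)\Big).$$
Summing (5) gives $\frac L4\sum_t\mathbb E\alpha_t^2\le\Delta+\frac{3I\epsilon^2}{16L}$, so the output is $\epsilon$-stationary. The number of rounds is at most
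$$IB'+(1+I/n)(B-1)\le I+\frac{16I\sigma}{\epsilon S'}+\frac{8\sigma^2}{\epsilon^2S'}.\qquad\square$$

## 4 Lower bounds

An *algorithm* in this section knows $\mathcal G$, $Z$, the $h_i$, $x^0$ and all parameters, and has a fixed budget of rounds. In each round it chooses the query points of all agents as measurable functions of a random seed and of all earlier answers. It may output any point of $\prod_iX_i$. Communication and computation are thus unrestricted. Define
$$\Lambda=5+\big\lceil\log_2\big(NT(2+\sigma^2/\epsilon^2)\big)\big\rceil.$$

**Assumption C** Either $Z$ is the cube, or $Z$ is the ball and $\operatorname{diam}\mathcal G\le r$. Moreover, $d\ge41(NT\Lambda)^2$.

### 4.1 The hard instance

The instance has $J$ stages. Passing stage $j$ requires a secret key $u_j$. A small variable $w$ is pulled toward local shares of that key, and a convex constraint turns this pull into a force that moves a larger variable $z$ toward $u_j$. Once $z$ is close to $u_j$, a long descent opens in a hidden direction $v_j$. During that descent, the shares of the next key are switched on slowly.

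**Clusters and parameters.** Fix disjoint sets of agents, called *clusters*. We require that they cover at least $N/2$ agents, have at most $V$ agents each, and are at pairwise distance at least $\ell_0>0$. For the single cluster $\mathcal V$ we take $\ell_0=\infty$.

Let $C_0\ge1$ be the universal constant in (11) below. Set
$$n=8\Lambda,\quad q=2\Lambda,\quad a=\frac{1600C_0\epsilon}L,\quad\mu=\max\Big\{1,\frac{8a}{\ell_0\xi}\Big\},\quad\frac1p=1+\frac{\sigma^2}{2(800q\mu\epsilon)^2}.$$
Let $R=500q\mu$ if only Assumption A is required, and $R=500q\mu/\sqrt p$ if Assumption B is required as well. Finally, set
$$J=\Big\lfloor\frac\Delta{2400\,\epsilon aR}\Big\rfloor=\Big\lfloor\frac T{C_1R}\Big\rfloor,\qquad m=\lceil16R^2\Lambda\rceil,\qquad\tau=1+\Big\lfloor\frac1{2pV}\Big\rfloor, \tag{8}$$
where $C_1=2400\cdot1600\,C_0$. We assume $J\ge1$ for now. Then $JR\le T$, so Assumption C implies $d\ge N^2(Jm+n+nq)$.

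**The parity polytope.** A *key* is a vector $u\in\{\pm n^{-1/2}\}^n$. A *sharing* of $u$ is an array $s\in\{\pm(nq)^{-1/2}\}^{n\times q}$ in which the product of the signs in each row is the sign of the corresponding entry of $u$. Both are unit vectors. Let $\mathcal P$ be the convex hull of all such pairs $(u,s)$.

**Lemma 3** *If $s$ is a sharing of $u$, then $(u,\lambda s)\in\mathcal P$ for $0\le\lambda\le1$, and*
$$q\,(1-s^\top w)\ge1-u^\top z,\qquad\forall\,(z,w)\in\mathcal P. \tag{9}$$

*Proof* Since $q\ge2$, the sharings of $u$ average to zero. Hence $(u,0)\in\mathcal P$, and the first claim follows by convexity.

It suffices to check (9) at a generating pair $(u',s')$. There the left side is $2/n$ times the number of entries where $s$ and $s'$ differ. The right side is $2/n$ times the number of entries where $u$ and $u'$ differ. Each difference between the keys forces a difference in the corresponding row of the sharings. $\square$

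**The secrets.** For $j=1,\dots,J$, draw a key $u_j$ and a direction $v_j\in\{\pm m^{-1/2}\}^m$, uniformly and independently. Given the keys, draw an independent uniform sharing $s_j^C$ of $u_j$ for every cluster $C$. An agent $i\in C$ has $s_j^i=s_j^C$. An agent outside the clusters has $s_j^i=0$.

**The objective.** Fix a nondecreasing $C^\infty$ function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$, and $\Gamma'\le2$. Define
$$\rho(t)=\int_0^t\Gamma(|s|-1)\,ds,\qquad\chi(t)=\int_{-\infty}^t\Gamma(5-|s|)\,ds,\qquad\Psi(t)=\Gamma(4t-2).$$
These functions are nondecreasing, and:

- $\rho'=0$ on $[-1,1]$ and $\rho'=1$ outside $(-2,2)$;
- $0\le\chi\le10$ and $\chi'=1$ on $[-4,4]$;
- $\Psi=0$ up to $1/2$ and $\Psi=1$ from $3/4$ on.

For $y=(y_1,\dots,y_J)\in(\mathbb R^m)^J$, put
$$t_j=v_j^\top y_j,\qquad\theta_j=\Gamma(2t_j/R-1),\qquad\Pi_j(y)=\Gamma\Big(1-5\theta_j^2-5\sum_{l<j}(1-\theta_l)^2\Big).$$
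The gate $\Pi_j$ equals one when the first $j-1$ descents are complete and the $j$th has not begun. For $s=(s_1,\dots,s_J)$, let
$$\varphi(y,z,w;s)=-\sum_{j=1}^J\rho(t_j)-\sum_{j=1}^J\Pi_j(y)\Big[\Psi(u_j^\top z)\chi(t_j)+q\,s_j^\top w\Big]. \tag{10}$$

The gates have disjoint closed supports. Indeed, for $j<l$, the support of $\Pi_j$ requires $\theta_j\le1/\sqrt5$, while that of $\Pi_l$ requires $\theta_j\ge1-1/\sqrt5$.

On the support of $\Pi_j$ we have $\theta_j^2+\sum_{l<j}(1-\theta_l)^2\le1/5$. So, as a function of $\theta$, the gate has gradient norm at most $20/\sqrt5<9$ and Hessian norm $O(1)$. Each $\theta_l$ depends only on its own block $y_l$. The chain rule then gives $|\nabla\Pi_j|\le36/R$ and $\|\nabla^2\Pi_j\|_{\rm op}=O(R^{-2})$, uniformly in $J$.

Now let $|w|\le1$ and $b=\max_j|s_j|$. The Hessian of $\varphi$ has a $(y,z)$-block of norm $O(1+qb/R^2)$, a mixed $(y,w)$-block of norm at most $36qb/R$, and no other nonzero blocks. Hence, in the variables $(y,z,w/\mu)$,
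$$\|\nabla^2\varphi\|_{\rm op}\le C_0\,(1+q\mu b/R) \tag{11}$$
for a universal constant $C_0\ge1$.

**Embedding and oracle.** Let $D=\lfloor(d-Jm-n)/(nq)\rfloor$, so that $nqD\ge d/4$. Let $U$ be the linear isometry into $\mathbb R^d$ that places $(y,z)$ in the first $Jm+n$ coordinates and spreads each entry of its third argument evenly over $D$ further coordinates. Every $h_i$ is the indicator of
$$X=\big\{a\,U(y,z,w/\mu):\ |y_j|\le2R\ \ \forall j,\ \ (z,w)\in\mathcal P\big\}.$$
This compact convex set contains $x^0=0$ and does not depend on the secrets. Define
$$f_i(x)=800\,\epsilon a\,\varphi(y,z,w;s^i),\qquad(y,z,w/\mu)=U^\top x/a.$$

The seed $\zeta$ is an $n\times q$ mask of independent Bernoulli$(p)$ entries. The oracle returns the gradient of the same expression, with every $s_j^i$ replaced by the entrywise product $\hat s_j^i=\zeta\circ s_j^i/p$.

**Lemma 4** *For every value of the secrets, the instance satisfies Assumption A. If $R=500q\mu/\sqrt p$, it also satisfies Assumption B.*

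*Proof* Since $800\epsilon/a=L/(2C_0)$, inequality (11) bounds the Hessian of the scaled function on $X$ by $\frac L2(1+q\mu b/R)$. For $f_i$ we have $b\le1$, which gives A1.

For the masked function, $\mathbb Eb^2\le1/p$. With the larger value of $R$, its Hessian therefore has mean squared norm at most $L^2$. Integration along segments gives Assumption B.

We have $\varphi(0)=0$ and $\varphi\ge-2RJ-10-q\ge-3RJ$ on the domain. Thus (8) gives A2.

The oracle is unbiased because $\varphi$ is affine in $s$. At most one gate is active, and $\mathbb E|\hat s_j^i-s_j^i|^2\le1/p-1$. So the variance is at most
$$(800\epsilon q)^2\big(\mu^2+(36/R)^2\big)(1/p-1)\le\sigma^2.\qquad\square$$

### 4.2 Analysis of the instance

We first show that no point is nearly stationary until the last direction has been found.

**Lemma 5** *Suppose Assumption C holds. If $x\in X^N$ has $|t_J|\le1$ at every agent, then $\|\tilde\nabla\Phi(x)\|>2\epsilon$.*

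*Proof* Suppose not. Then $\|\hat x-x\|\le2\epsilon/L$. The optimality condition for $\hat x$ and the Lipschitz continuity of $\nabla f$ give
$$\langle\nabla f(\hat x),x'-\hat x\rangle\ge-4\epsilon\|x'-\hat x\|\qquad\text{for all feasible }x'. \tag{12}$$
Write the left side as $800\epsilon a\,\mathcal D$, where $\mathcal D$ is the average over the agents of the directional derivatives of $\varphi$. We will find a feasible $x'$ with $\|x'-\hat x\|\le3a$ and $\mathcal D\le-1/64$. This contradicts (12), because $800/64>12$.

From now on, all variables refer to $\hat x$. The variables $a(y,z)$ of any two agents differ by at most $\epsilon/L$ in norm. For the ball this follows from $\operatorname{diam}\mathcal G\le r$. For the cube, the difference is at most $N\xi\sqrt{(Jm+n)/d}\le\xi\le\epsilon/L$. Hence the variables $(y,z)$ of any two agents differ by at most $\delta:=1/(1600C_0)$.

Since $\|\hat x-x\|\le a$, some agent $i_0$ has $t_J\le2$. Let $j$ be the first index for which this agent has $t_j<R+1$. Then every agent has $t_l\ge R$ for $l<j$, and $t_j\le R+2$.

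*Case 1: agent $i_0$ has $|t_j|\ge3$.* All agents have $|t_j|\ge2$, so
$$\frac{\partial\varphi}{\partial t_j}\le-1+\frac{36(10+q)}R\le-\frac12.$$
At every agent, replace $y_j$ by $(1-\frac1{2R})y_j+v_j$. The new block stays in the ball of radius $2R$. Its differences across edges are multiplied by $1-\frac1{2R}$, so the new point is feasible. Each agent moves by at most $2a$, and $t_j$ increases by $1-t_j/(2R)\ge1/3$. Therefore $\mathcal D\le-1/6$.

In the two remaining cases agent $i_0$ has $|t_j|<3$, so all agents have $|t_j|\le4$. At every agent, then, $\Pi_j=1$, $\nabla\Pi_j=0$, and the other gates vanish nearby.

*Case 2: agent $i_0$ has $u_j^\top z\ge7/8$.* All agents have $\Psi(u_j^\top z)=1$ and $\chi'(t_j)=1$. Hence $\partial\varphi/\partial t_j\le-1$, and the move of Case 1 applies.

*Case 3: agent $i_0$ has $u_j^\top z<7/8$.* All agents have $u_j^\top z\le15/16$. Let $\bar y$ be the network average of $y$, and put
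$$\lambda_{iC}=\max\{0,\,1-2\operatorname{dist}(i,C)/\ell_0\}.$$
For each $i$, at most one of these weights is positive. Move agent $i$ to
$$(\bar y,\ u_j,\ w_i'),\qquad w_i'=\sum_C\lambda_{iC}\,s_j^C.$$
By Lemma 3, the resulting point $x_i'$ lies in $X$. Its distance from $\hat x_i$ is at most $a\sqrt{\delta^2+8}\le3a$.

Across an edge, only $w'$ varies. At most two weights change, each by at most $2/\ell_0$. So every coordinate of the edge difference of $x'$ is bounded in absolute value by
$$\frac a\mu\cdot\frac4{\ell_0\sqrt{nqD}}\le\frac{8a}{\mu\ell_0\sqrt d}\le\frac\xi{\sqrt d}.$$
Thus $x'$ is feasible for both the cube and the ball.

We now bound the contribution of each variable to $\mathcal D$.

- The change in $z$ contributes $-\Psi'(u_j^\top z)\chi(t_j)(1-u_j^\top z)\le0$ at every agent.
- The change in $w$ contributes zero outside the clusters. At an agent of cluster $C$, it contributes $-q(1-(s_j^C)^\top w)\le-1/16$, by (9).
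- At the current points, $\nabla_y\varphi$ coincides with its value for $s=0$. By (11), that is one $C_0$-Lipschitz function of $(y,z)$, common to all agents. The changes in $y$ average to zero and have norm at most $\delta$. Their average contribution is therefore at most $C_0\delta^2\le1/64$.

The clusters contain at least half of the agents, so $\mathcal D\le-1/32+1/64=-1/64$. $\square$

The next lemma shows that the network passes at most one stage in $\tau$ rounds, however many clusters it has.

**Lemma 6** *If an algorithm uses fewer than $J\tau$ rounds, then with probability at least $3/4$ its output has $|t_J|\le1$ at every agent.*

*Proof* Treat the output as a query in one further round. Let epoch $j$ consist of rounds $(j-1)\tau+1,\dots,j\tau$. Call a query in epoch $j$ *premature* if $u_j^\top z>1/2$, or if $|t_l|>1$ for some $l\ge j$.

Consider a query that is not premature. Near it, $\theta_j$ and all gates $\Pi_l$ with $l>j$ vanish. Also $\Psi(u_j^\top z)=\Psi'(u_j^\top z)=0$, and $\rho'(t_l)=0$ for $l\ge j$. So the gradient of $\varphi(\cdot\,;\hat s)$ at this query equals the gradient of
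$$-\sum_{l<j}\Big(\rho(t_l)+\Pi_l\big[\Psi(u_l^\top z)\chi(t_l)+q\,\hat s_l^\top w\big]\Big)-\Gamma\Big(1-5\sum_{l<j}(1-\theta_l)^2\Big)\,q\,\hat s_j^\top w. \tag{13}$$
Define a *surrogate run* by answering all queries of epoch $j$ from (13). If it has no premature query, then by induction on the rounds it coincides with the true run. It thus suffices to bound the probability of a premature query in the surrogate run.

Say that a cluster *sees* a position of the array in epoch $j$ if, during the first $\tau-1$ rounds of that epoch, one of its agents draws a mask equal to one there. This has probability at most $(\tau-1)pV\le1/2$, independently across positions.

We have $J\le T$ and $\tau\le2+\sigma^2/\epsilon^2$, so $NJ\tau\le2^{\Lambda-5}$. The probability that some cluster sees an entire row in some epoch is therefore at most
$$NJn\,2^{-q}\le2^{\Lambda-5}\cdot8\Lambda\cdot2^{-2\Lambda}\le1/8.$$
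Fix masks for which this does not happen, and fix the seed of the algorithm. The secrets are independent of both.

Let $\mathcal H_j$ consist of all secrets of the stages before $j$, together with the entries of each $s_j^C$ that $C$ sees in epoch $j$. By (13), every surrogate query of epoch $j$ is a function of $\mathcal H_j$.

In a uniform sign vector with prescribed product, any proper subset of the entries is uniform, whatever the product is. Given $u_j$, different rows and different clusters are independent. It follows that $u_j,v_j,\dots,v_J$ are independent of $\mathcal H_j$.

Every query has $|z|\le1$ and $|y_l|\le2R$. By Hoeffding's inequality, it is premature with probability at most
$$e^{-n/8}+2Je^{-m/(8R^2)}\le e^{-\Lambda}+2Je^{-2\Lambda}\le2^{1-\Lambda}.$$
There are at most $2NJ\tau\le2^{\Lambda-4}$ queries. Hence some query is premature with probability at most $1/8$. Adding the two failure probabilities proves the lemma. $\square$

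### 4.3 The optimal speedup

It remains to choose the clusters. The following standard fact is proved in Appendix A.

**Lemma 7** *For every integer $\ell\ge1$, there are disjoint clusters that cover at least $N/2$ agents, have at most $V_+(\ell)$ agents each, and are at pairwise distance at least $\ell/(2\log_2N)$.*

**Theorem 3** *There are universal constants $c,C>0$ for which the following statements hold under Assumption C.*

*(a) Suppose $T\ge C\Lambda^2(S_3^+)^{1/3}$. Any algorithm that returns an $\epsilon$-stationary solution for all instances satisfying Assumption A uses at least*
$$c\,\Lambda^{-6}\Big(T+\frac{T\sigma^2}{\epsilon^2S_3^+}\Big)\ \text{ rounds.}$$

*(b) Suppose $T\ge C\big(\Lambda^2(S_2^+)^{1/2}+\sigma/\epsilon\big)$. Any algorithm that does so for all instances satisfying Assumptions A and B uses at least*
$$c\,\Lambda^{-4}\Big(T+\frac{T\sigma}{\epsilon S_2^+}\Big)\ \text{ rounds.}$$

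*Both bounds hold even if all $h_i$ are the indicator of the same compact convex set.*

*Proof* Suppose $J\ge1$. By Lemmas 5 and 6, an algorithm with fewer than $J\tau$ rounds has $\mathbb E\|\tilde\nabla\Phi\|^2\ge3\epsilon^2$ at its output, on average over the secrets. The same holds for some fixed value of the secrets, and Lemma 4 shows that this instance is admissible. So the number of rounds must be at least
$$J\tau\ge\frac T{2C_1R}\max\Big\{1,\frac1{2pV}\Big\}. \tag{14}$$

Let $\kappa=3$ in (a) and $\kappa=2$ in (b). Choose $\ell$ attaining the minimum in $S_\kappa^+$. Apply Lemma 7, with $V=V_+(\ell)$ and $\ell_0=\ell/(2\log_2N)$. Then $\mu=O(\Lambda\max\{1,r/\ell\})$, so
$$(q\mu)^\kappa V=O(\Lambda^{2\kappa}S_\kappa^+),\qquad q\mu=O\big(\Lambda^2(S_\kappa^+)^{1/\kappa}\big). \tag{15}$$
In (a) we have $R=500q\mu$, and in (b) we have $R\le500q\mu+\sigma/\epsilon$. The hypothesis on $T$ therefore ensures $J\ge1$ when $C$ is large enough.

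Now insert $1/p\ge\sigma^2/(2(800q\mu\epsilon)^2)$ into (14). Up to universal constants, this gives the lower bounds
$$\frac{T\sigma^2}{\epsilon^2(q\mu)^3V}\quad\text{in (a)},\qquad\frac{T\sigma}{\epsilon(q\mu)^2V}\quad\text{in (b)}.$$
By (15), these are the noise terms in the theorem.

For the remaining term, use the single cluster $\mathcal V$ and exact gradients, so that $\mu=p=1$. Then (14) gives order $T/\Lambda$. The larger of the two bounds is at least half of their sum. $\square$

Combining Theorems 1–3 yields the main result.

**Corollary 1** *Suppose Assumption C holds, and that $V_+(\ell)\le c_0V_-(\ell)$ for all $\ell$. Write $S_\kappa=S_\kappa^+$. Up to factors depending on $c_0$ and powers of $\Lambda$, the optimal number of rounds is*
$$\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{S_3\,\epsilon^4}$$
*under Assumption A and the condition on $T$ in Theorem 3(a). It is*
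$$\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{S_2\,\epsilon^3}$$
*under Assumptions A and B and the condition on $T$ in Theorem 3(b).*

*Proof* We have $S_\kappa^-\le S_\kappa^+\le c_0S_\kappa^-$ and $K\le\Lambda$. The conditions on $T$ absorb the term $S^{1/3}$ in Theorem 1 and the additive term $\sigma/\epsilon$ in Theorem 2. $\square$

**Remark 1** Homogeneity is not needed when the diameter is small. Since $V_-(\ell)=N$ for $\ell>\operatorname{diam}\mathcal G$, every graph satisfies
$$\min\{N,(r/\operatorname{diam}\mathcal G)^\kappa\}\le S_\kappa^-\le S_\kappa^+\le\min\{N,r^\kappa\}.$$
Under its other hypotheses, Corollary 1 therefore holds with $S_\kappa=\min\{N,r^\kappa\}$ on all graphs whose diameter is polylogarithmic in $N$. These include stars and expanders.

**Remark 2** The nonsmooth term cannot be removed from Theorem 3. Suppose that all $h_i$ vanish, the agents start from a common point, and $\operatorname{diam}\mathcal G\le r/2$. Appendix B shows that the full speedup $N$ is then attained. On a large complete graph, a single shared convex constraint thus lowers the worst-case speedup from $N$ to about $r^3$.

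## 5 Conclusion

On homogeneous networks, and under the hypotheses of Corollary 1, the benefit of collaboration in stochastic partial consensus is determined by the growth of graph balls and by the ratio $\epsilon/(L\xi)$. On tori, better connectivity helps up to dimension three under bounded variance, and up to dimension two under mean-squared smoothness.

Several cases remain open. The bounds differ by logarithmic factors, and they may differ by more on irregular graphs of large diameter. The lower bounds do not cover fixed $d$, or Euclidean tolerances when the diameter exceeds $r$. They concern parallel rounds, and do not bound the total number of samples when agents may stay idle. We have also not determined the least communication needed to attain these rates.

## Appendix A

We prove Lemma 7 by the ball-growing method of [2]. Let $\delta=\lfloor(\ell-1)/\log_2N\rfloor$, and start with $W=\mathcal V$.

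While $W$ is nonempty, pick $i\in W$. Let $W_j$ be the set of nodes of $W$ at distance at most $j\delta$ from $i$ in $\mathcal G$. Take the first $j\ge0$ with $|W_{j+1}|\le2|W_j|$. Declare $W_j$ a cluster, and delete $W_{j+1}$ from $W$.

By the choice of $j$ we have $2^j\le|W_j|\le N$. Hence $j\delta\le\ell-1$, and so $|W_j|\le V_+(\ell)$. Each cluster contains at least half of the nodes deleted with it. Every remaining node is at distance at least $\delta+1\ge\ell/(2\log_2N)$ from the cluster. $\square$

## Appendix B

We prove the claim in Remark 2. Let $\bar f=\frac1N\sum_if_i$, viewed as a function on $\mathbb R^d$. Averaging one round of answers gives a stochastic gradient of $\bar f$ with variance at most $\sigma^2/N$. Minibatch gradient descent [11] therefore finds $\bar x$ with $\mathbb E|\nabla\bar f(\bar x)|^2\le\epsilon^2/2$ in $O(T+T\sigma^2/(N\epsilon^2))$ rounds.

Let $x=(\bar x,\dots,\bar x)$. When all $h_i$ vanish, the feasible set is invariant under common translations. The blocks of $\hat x$ thus have average $\bar x-\nabla\bar f(\bar x)/L$. By feasibility, each block is within $\xi\operatorname{diam}\mathcal G\le\epsilon/(2L)$ of that average. It follows that
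$$\mathbb E\|\tilde\nabla\Phi(x)\|^2\le\mathbb E|\nabla\bar f(\bar x)|^2+\epsilon^2/4\le\epsilon^2.\qquad\square$$
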